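# A Sharp Competition Threshold for Multi-Asset Portfolio Games with Jump Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many exponential investors who compare their wealth with that of their peers, hold path-dependent claims, and receive private signals about impending price jumps. Their Nash equilibria are described by a fully coupled quadratic system of backward stochastic differential equations (BSDEs) with jumps.

We find the level of competition at which this game ceases to be well posed. It equals $1/\chi$, where $\chi$ is an explicit constant depending only on the directions in which prices can jump. Below it, under a non-degeneracy condition on the signals, there is a unique equilibrium for every horizon, all risk aversions and uniformly continuous claims of any size. Above it, uniqueness can fail with finitely many signal values, and with a continuum of values there may be no approximate equilibrium at all. The threshold is $1$ for idiosyncratic jumps and falls to $1/d$ when one shock common to all $d$ assets is added.

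We also give a necessary and sufficient condition for approximate equilibria to exist for all bounded claims.

## 1. Introduction and Motivation

This work concerns competition between investors who are privately warned of price jumps. For one investor, exponential utility maximization reduces to a quadratic BSDE, as shown by Hu, Imkeller and Müller [13] and, with jumps, by Morlais [18]. Bank and Körber [3] introduced strategies that react to a signal about the coming jump. Abbas-Turki, Dro and Kharroubi [1] treated them with BSDEs, and Dro [8] covered several assets with common or idiosyncratic shocks. The first open problem in [8] is the multi-agent version, which leads to a quadratic BSDE system with jumps.

In Brownian markets, games of relative performance were solved by Espinosa and Touzi [9] and by Lacker and Zariphopoulou [16] for deterministic coefficients. Frei and dos Reis [11] showed that equilibria may fail to exist when positions are unbounded. Global results for quadratic systems typically require a Markov structure [25], a diagonal, triangular or other special driver [14, 15, 23], or weak coupling [10].

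With jump signals, the closest work is that of Bank and Sedrakjan [4]. They prove existence for power investors who each trade one stock, hold no claim, and receive signals with finitely many values.

Our main contribution is the exact range of competition in which the multi-agent version of [8] is well posed. Let $\bar\theta$ be the largest total weight that an investor puts on her peers, and let $\chi$ be the constant (2.2) attached to the jump directions.

- If $\bar\theta\chi<1$, the BSDE system has a unique bounded solution and the game has a unique equilibrium (Theorem 4.3). No Markov property is assumed, and neither the horizon nor the claims need be small.
- If $1/\chi<\bar\theta<1$, two investors in a market satisfying all the other hypotheses can have several equilibria, or no $\varepsilon$-equilibrium for small $\varepsilon$ (Theorem 5.3). With two assets, non-existence occurs at every positive level of competition, even without claims (Proposition 5.4).
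- Approximate equilibria exist for all bounded claims if and only if they exist in a family of static Bayesian games (Theorem 3.3). This holds, for instance, when signals carry independent Gaussian noise.

Common and idiosyncratic shocks, which [8] handles in the same way for one investor, thus behave very differently under competition. A best response is a weighted regression on the peers' positions. When the jump directions are linearly dependent, a regression can extrapolate, and private signals repeat the extrapolation along higher-order beliefs.

Several tools come from elsewhere. Bounds on weighted least squares that are uniform in the weights go back to Stewart [21] and Todd [22], and $\chi$ is a relative of the rescaled circuit imbalance of [6]. Cutting time into intervals of small BMO norm is used in [12, 15]. Bayesian games without approximate equilibria were built on labelled trees by Simon and Tomkowicz [19, 20]. We combine their idea with the noise sensitivity of iterated majority [5] and with arithmetic gates in the spirit of [7].

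Section 2 sets up the market. Section 3 introduces the game and characterizes its exact and approximate equilibria. Sections 4 and 5 treat the two sides of the threshold, and Section 6 computes it in examples.

## 2. Market model

### 2.1 Probabilistic setting

We work on the canonical product space of a standard $d$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ on $[0,T]\times E$. The space $E$ is Polish and the compensator is $dt\,\nu(de)$, with $\nu$ finite. We write $\widetilde N$ for the compensated measure, $\mathcal P$ for the predictable $\sigma$-field of the augmented filtration, and $\mathbb E_t$ for conditional expectation at time $t$.

A bounded random variable $\xi$ is *regular with modulus* $\varpi$ if, on a set of full probability,
$$|\xi(\omega)-\xi(\omega')|\le\varpi\Big(\sup_t|W_t(\omega)-W_t(\omega')|\Big)\quad\text{whenever }N(\omega)=N(\omega').$$
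Here $\varpi$ is bounded and nondecreasing, with $\varpi(0+)=0$. The dependence on $N$ is arbitrary. In the market below, every bounded uniformly continuous functional of the log-price path is regular.

### 2.2 The financial market

The interest rate is zero. The risky assets satisfy $dS^i_t=S^i_{t-}dR^i_t$, where
$$R_t=\kappa t+\sigma W_t+\int_0^t\!\!\int_E\eta(e)\,N(ds,de).$$
Here $\kappa\in\mathbb R^d$, $\sigma$ is invertible, and $\eta:E\to(-1,\infty)^d$ is bounded and Borel. Put $\Sigma=\sigma\sigma^\top$ and $|y|_\Sigma=|\sigma^\top y|$.

A *system of directions* is a finite set $\mathcal D\subset\mathbb R^d\setminus\{0\}$ of pairwise non-parallel vectors containing the standard basis $\mathbf e_1,\dots,\mathbf e_d$. For a basis $B\subset\mathcal D$ and $\alpha\in\mathcal D$, write $\alpha=\sum_{\beta\in B}c_B(\alpha,\beta)\beta$. Define
$$\Psi(m)_\alpha=\max_B\sum_{\beta\in B}|c_B(\alpha,\beta)|\,m_\beta,\qquad m\in[0,\infty)^{\mathcal D},\tag{2.1}$$
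$$\chi(\mathcal D)=\inf\big\{k:\ \Psi(m)\le km\text{ for some }m\in(0,\infty)^{\mathcal D}\big\}.\tag{2.2}$$
The map $\Psi$ is monotone and sublinear, and $\Psi(m)\ge m$. Hence $1\le\chi<\infty$. Rescaling the vectors does not change $\chi$.

## 3. The exponential utility game

### 3.1 Investment strategies and related wealth

Investor $a\in\{1,\dots,n\}$ has a risk aversion $\lambda_a>0$, a bounded liability $F_a$, a compact box $\mathcal C_a\subset\mathbb R^d$ of allowed positions, and a Borel signal $\gamma_a:E\to\mathbb R$. The value $0$ means no signal. Let $\mu_a=\nu\circ\gamma_a^{-1}$, and let $K_a(g,de)$ be the conditional law of the mark given $\gamma_a=g$.

A *rule* is a Borel map $p_a:\mathbb R\to\mathcal C_a$, and $p_a(0)$ is its *baseline* position. As in [3, 8], a *strategy* is a $\mathcal P\otimes\mathcal B(\mathbb R)$-measurable family of rules $(\pi^a_t)$. Its gains are
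$$X^a_t=\int_0^t\pi^a_s(0)\cdot(\kappa\,ds+\sigma\,dW_s)+\int_0^t\!\!\int_E\pi^a_s(\gamma_a(e))\cdot\eta(e)\,N(ds,de).$$

Fix real weights $\theta_{ab}$ with $\theta_{aa}=0$, and set
$$\bar\theta=\max_a\sum_b|\theta_{ab}|,\qquad D^a=X^a-\sum_b\theta_{ab}X^b .$$
Investor $a$ maximizes $-J_a$, where $J_a(\pi)=\mathbb E\exp(\lambda_a(F_a-D^a_T))$. Initial wealths would only multiply $J_a$ by a constant. The *regret* of a profile is
$$\operatorname{Reg}(\pi)=\max_a\Big(J_a(\pi)-\inf_{\tilde\pi^a}J_a(\tilde\pi^a,\pi^{-a})\Big).$$
The profile is an *$\varepsilon$-equilibrium* if $\operatorname{Reg}(\pi)\le\varepsilon$, and a *Nash equilibrium* if $\operatorname{Reg}(\pi)=0$.

Constants $c,C>0$ may change from line to line. They never depend on the strategies, and they depend on the claims only through an upper bound for $\|F_a\|_\infty$.

### 3.2 The one-shock game and related BSDE

Let $\mathbb X$ be the set of data $x=(v_a,z_a,w_a)_{a\le n}$, where $v_a>0$, $z_a\in\mathbb R^d$, and $w_a:E\to(0,\infty)$ is Borel with bounded logarithm. We use the distance
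$$\mathrm d(x,\tilde x)=\max_a\big(|v_a-\tilde v_a|+|z_a-\tilde z_a|+\|w_a-\tilde w_a\|_{L^2(\nu)}\big).$$
For a profile of rules $p$, put
$$q^0_a=p_a(0)-\sum_b\theta_{ab}p_b(0),\qquad q_a=p_a(\gamma_a)-\sum_b\theta_{ab}p_b(\gamma_b),$$
$$H_a(p;x)=v_a\Big(\frac{\lambda_a^2}{2}|q_a^0|_\Sigma^2-\lambda_a\kappa\cdot q^0_a\Big)-\lambda_az_a\cdot\sigma^\top q^0_a+\int_Ew_a\big(e^{-\lambda_aq_a\cdot\eta}-1\big)\,d\nu .$$

In the *one-shock game* $x$, investor $a$ chooses a rule to minimize $H_a$. Its regrets are
$$\Delta_a(p;x)=H_a(p;x)-\inf_{\tilde p_a}H_a(\tilde p_a,p_{-a};x),\qquad\Delta=\max_a\Delta_a .$$
Since $H_a$ is linear in $x$ with bounded coefficients,
$$|H_a(p;x)-H_a(p;\tilde x)|+|\Delta(p;x)-\Delta(p;\tilde x)|\le C\,\mathrm d(x,\tilde x).\tag{3.1}$$
Multiplying $(v_a,z_a,w_a)$ by a positive constant does not change the equilibria.

Set $\Gamma^a_{r,t}=\exp(-\lambda_a(D^a_t-D^a_r))$. Each power $(\Gamma^a_{r,t})^k$, $k\in\mathbb R$, is an exponential martingale with bounded coefficients times the exponential of a bounded drift. Therefore
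$$\big|\log\mathbb E_r[(\Gamma^a_{r,t})^k]\big|\le A_k(t-r),\qquad\mathbb E_r\sup_{u\ge r}(\Gamma^a_{r,u})^2\le C,\tag{3.2}$$
with constants $A_k$ independent of the profile.

Call an $\mathcal F_t$-measurable vector $\xi$ *admissible at $t$* if
$$|\log\xi_a|\le\max_b\lambda_b\|F_b\|_\infty+A_1(T-t)\quad\text{for all }a.$$
All admissible values lie in one compact interval $I\subset(0,\infty)$. Let $\mathbb X_I$ be the set of data whose $v_a$ and $w_a$ take values in $I$. On this set, $|H_a|\le C(1+|z_a|)$.

**Lemma 3.1.** *Let $\pi$ be a profile on $[s,t]$, let $\xi$ be admissible at $t$, and put $V^a_r=\mathbb E_r[\Gamma^a_{r,t}\xi_a]$. Then $V_r$ is admissible at $r$, and $V$ is the unique bounded solution of*
$$dV^a_r=-H_a(\pi_r;x_r)\,dr+Z^a_r\cdot dW_r+\int_EU^a_r(e)\,\widetilde N(dr,de),\qquad V_t=\xi,\tag{3.3}$$
*where $x_r=(V^a_{r-},Z^a_r,V^a_{r-}+U^a_r)_a$ can be taken in $\mathbb X_I$. For $s\le r\le r'\le t$,*
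$$|V_r-\mathbb E_r\xi|\le C\sqrt{t-r},\qquad\mathbb E_r\!\int_r^{r'}\!|Z_u|^2du\le C\,\mathbb E_r|V_{r'}-V_r|^2+C(r'-r).\tag{3.4}$$

*Proof.* Admissibility follows from (3.2). By Itô's formula and martingale representation, (3.3) says exactly that $\Gamma^a_{s,\cdot}V^a$ is a local martingale. For bounded $V$ it is a martingale by (3.2), which gives both existence and uniqueness.

At a point $(r,e)$ of $N$, the value of $V^a$ is $V^a_{r-}+U^a_r(e)$. This quantity therefore lies in $I$ almost everywhere.

By (3.2), $\mathbb E_r(\Gamma^a_{r,t}-1)^2\le C(t-r)$, which gives the first estimate. For the second, apply Itô's formula to $|V-V_r|^2$ and localize. Since $V$ is bounded, the drift term is at most $\frac12|Z|^2+C$. ∎

We write $x^\pi$ for these data. Unless stated otherwise, the interval is $[0,T]$ and $\xi_a=e^{\lambda_aF_a}$.

### 3.3 Characterization of the equilibria

**Lemma 3.2.** *Every profile satisfies*
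$$c\Big(\mathbb E\int_0^T1\wedge\Delta(\pi_t;x^\pi_t)\,dt\Big)^2\le\operatorname{Reg}(\pi)\le C\Big(\mathbb E\int_0^T\Delta(\pi_t;x^\pi_t)^2dt\Big)^{1/2}.$$
*In particular, $\pi$ is a Nash equilibrium if and only if $\pi_t$ is an equilibrium of the one-shock game $x^\pi_t$, $dt\otimes d\mathbb P$-a.e.*

*Proof.* Let $\tilde\pi$ differ from $\pi$ only for investor $a$, and let $\tilde\Gamma$ be its process $\Gamma^a_{0,\cdot}$. Itô's formula for $\tilde\Gamma V^a$ gives
$$J_a(\pi)-J_a(\tilde\pi)=\mathbb E\int_0^T\tilde\Gamma_t\,\big[H_a(\pi_t;x^\pi_t)-H_a(\tilde\pi_t;x^\pi_t)\big]\,dt .$$
The upper bound follows from (3.2) and the Cauchy–Schwarz inequality.

The rules are separable for convergence in $(\delta_0+\mu_a)$-measure, and $H_a$ is continuous for this convergence. Fix a dense sequence of rules. Where $\Delta_a>0$, let $\tilde\pi^a_t$ be the first rule that lowers $H_a$ by at least $\Delta_a/2$. Elsewhere keep $\pi^a_t$. This defines a strategy, so
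$$\operatorname{Reg}(\pi)\ge\tfrac12\,\mathbb E\!\int_0^T\!\tilde\Gamma\Delta_a\,dt .$$
Finally, $(\mathbb E\int1\wedge\Delta_a)^2\le\mathbb E\int\tilde\Gamma\Delta_a\cdot\mathbb E\int\tilde\Gamma^{-1}$, and the last factor is bounded by (3.2). ∎

**Theorem 3.3.** *Fix all parameters except the claims. The following are equivalent.*

*(i) For all bounded claims and every $\varepsilon>0$, there is an $\varepsilon$-equilibrium.*

*(ii) $\inf_p\Delta(p;x)=0$ for every $x\in\mathbb X$.*

*If (ii) fails at $x$, then (i) fails for regular claims. These can be taken to be zero if $x=(1,0,1)_{a\le n}$.*

*Proof.* **(ii) implies (i).** Fix $\delta>0$. Choose a dense sequence $(x^j)$ in the separable space $\mathbb X_I$, and profiles $p^j$ with $\Delta(p^j;x^j)\le\delta$. We define $\pi$ backwards on a grid of mesh $h$.

On a grid interval $(s,t]$, the value $V_t$ is already determined. Let $\hat x_r\in\mathbb X_I$ be the data formed from the martingale $\mathbb E_rV_t$ and its integrands. Set $\pi_r=p^j$, where $j$ is the first index with $\mathrm d(\hat x_r,x^j)<\delta$. By (3.1),
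$$\Delta(\pi_r;x^\pi_r)\le C\big(\delta+\mathrm d(x^\pi_r,\hat x_r)\big).$$
We have $V_r-\mathbb E_rV_t=\mathbb E_r\int_r^tH\,du$. The Itô isometry thus yields
$$\mathbb E\int_s^t\mathrm d(x^\pi_r,\hat x_r)^2dr\le Ch\,\mathbb E\int_s^t(1+|Z_r|^2)\,dr .$$
Summing over the grid, (3.4) and Lemma 3.2 give $\operatorname{Reg}(\pi)\le C(\delta+\sqrt h)$.

**(i) implies (ii).** Suppose that $\Delta(\cdot;x)\ge\delta$, with $0<\delta\le1$. For small $h$, define $\xi_a=e^{\lambda_aF_a}$ as follows.

- If $(T-h,T]$ contains a shock and the first one has mark $e$, let $\xi_a=w_a(e)$.
- Otherwise, let $\xi_a$ be $v_a+z_a\cdot(W_T-W_{T-h})$ truncated to $[v_a/2,3v_a/2]$.

These claims are regular and bounded uniformly in $h$. Separating the cases of zero, one and several shocks gives
$$\xi_a=v_a+z_a\cdot(W_T-W_{T-h})+\int_{T-h}^T\!\int_E(w_a-v_a)\,d\widetilde N+\text{a remainder of $L^2$-norm }O(h).$$
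For any profile, (3.4) gives $\mathbb E|V_r-v|^2\le Ch$ on $[T-h,T]$, and then $\mathbb E\int_{T-h}^T|Z|^2\le Ch$. So $\int_{T-h}^TH\,dr$ has $L^2$-norm $O(h)$.

Comparing the expansion of $\xi$ with (3.3), the isometry gives $\mathbb E\int_{T-h}^T\mathrm d(x^\pi_r,x)^2dr\le Ch^2$. By (3.1),
$$\mathbb E\int_{T-h}^T1\wedge\Delta(\pi_r;x^\pi_r)\,dr\ge\delta h-Ch^{3/2}.$$
For small $h$, Lemma 3.2 bounds the regret below uniformly in $\pi$. ∎

**Corollary 3.4.** *Suppose that the law of $(\gamma_1,\dots,\gamma_n)$ under $\nu$ is absolutely continuous with respect to $\mu_1\otimes\dots\otimes\mu_n$. Then every one-shock game has an equilibrium, so (i) holds for all weights. Without claims, there is an exact Nash equilibrium.*

*Proof.* Add a state of mass one at which all signals vanish and the costs are the Brownian terms of $H_a$. After normalization, the one-shock game becomes a Bayesian game whose type distribution is absolutely continuous with respect to the product of its marginals. Its action sets are compact metric spaces. Its costs, conditioned on the types, are bounded, measurable and continuous in the actions. Every such game has an equilibrium in behavioural strategies (Balder [2, Theorem 3.1], extending [17]).

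By strict convexity, the optimal baseline is unique. Likewise, all optimal actions $y$ at a signal $g$ give the same $y\cdot\eta$, $K_a(g,\cdot)$-a.e. Replacing each mixed action by its mean therefore changes no cost function and gives a pure equilibrium.

Without claims, play an equilibrium of the game $(1,0,1)$ at all times. Then $V$ is deterministic and $x^\pi_t=(V^a_t,0,V^a_t)_a$, so Lemma 3.2 applies. ∎

## 4. Existence and uniqueness below the threshold

Fix a system of directions $\mathcal D$ and consider two assumptions.

**(H1)** Every nonzero $\eta(e)$ is parallel to an element of $\mathcal D$. Moreover, one of the following holds:

- (a) every shock is announced, that is, $\nu(\gamma_a=0)=0$ for all $a$;
- (b) $\Sigma=\sum_{\beta\in\mathcal D}s_\beta\beta\beta^\top$ for some $s_\beta\ge0$.

Write $\eta=\zeta\beta$ on the set $E_\beta$ where $\eta$ is a nonzero multiple of $\beta$.

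**(H2)** There is a constant $L_0$ such that, for all $a$ and $\beta$ and for $\mu_a$-a.e. $g$,
$$\int_{E_\beta}|\zeta|\,K_a(g,de)\le L_0\int_{E_\beta}\zeta^2K_a(g,de).$$

Condition (b) can always be met by adding the directions of the columns of $\sigma$ to $\mathcal D$. Condition (H2) holds for *arbitrary* signals if the nonzero jumps are bounded away from zero. It also holds for any jump sizes if the signals take finitely many values.

### 4.1 Properties of the driver

**Lemma 4.1.** *Let $\mathcal C$ be a compact box. For $\beta\in\mathcal D$, let $\phi_\beta,\tilde\phi_\beta$ be differentiable convex functions on $\mathbb R$, and let $R_\beta\ge0$. Assume that for $s,\tilde s\in\beta\cdot\mathcal C$,*
$$|s-\tilde s|>R_\beta\quad\Longrightarrow\quad(s-\tilde s)\big(\phi_\beta'(s)-\tilde\phi'_\beta(\tilde s)\big)\ge0 .$$
*Let $y$ and $\tilde y$ be the minimizers of least Euclidean norm of $\sum_\beta\phi_\beta(\beta\cdot y)$ and $\sum_\beta\tilde\phi_\beta(\beta\cdot y)$ over $\mathcal C$. Then*
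$$|\alpha\cdot(y-\tilde y)|\le\Psi(R)_\alpha\qquad\text{for all }\alpha\in\mathcal D.$$

*Proof.* Add $\iota|y|^2/2$ to both objectives. As $\iota\downarrow0$ the minimizers converge to those of least norm, so it suffices to treat $\iota>0$. Put
$$\delta=y-\tilde y,\qquad\mathcal D'=\{\beta:|\beta\cdot\delta|>R_\beta\}.$$

Subtract the two first-order conditions. Assign the term $\iota\delta$ and the normal vectors of the box to the coordinate directions. The normal cone of a box is monotone in each coordinate, so we obtain
$$\sum_\beta f_\beta\beta=0,\qquad f_\beta\,(\beta\cdot\delta)\ge0\quad\text{for }\beta\in\mathcal D',$$
with strict inequality for every $\mathbf e_i\in\mathcal D'$.

The point $\delta$ belongs to the polyhedron
$$\Pi=\big\{y':\ |\beta\cdot y'|\le R_\beta\text{ for }\beta\notin\mathcal D',\quad\operatorname{sgn}(\beta\cdot\delta)\,\beta\cdot y'\ge R_\beta\text{ for }\beta\in\mathcal D'\big\}.$$
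A recession direction $h$ of $\Pi$ has $\beta\cdot h=0$ off $\mathcal D'$ and $f_\beta\,\beta\cdot h\ge0$ on $\mathcal D'$. These terms sum to zero, so all of them vanish. Hence $\mathbf e_i\cdot h=0$ for every $i$, and $\Pi$ is bounded.

Each vertex $y'$ of $\Pi$ satisfies $|\beta\cdot y'|=R_\beta$ for all $\beta$ in some basis. Thus $|\alpha\cdot y'|\le\Psi(R)_\alpha$, and the same bound holds for $\delta$ by convexity. ∎

Suppose now that $\bar\theta\chi<1$. Choose $\bar\chi$ and $m>0$ with $\Psi(m)\le\bar\chi m$ and $\bar\theta\bar\chi<1$. Put
$$|y|_m=\max_\beta\frac{|\beta\cdot y|}{m_\beta},\qquad\|p\|=\max_a\ (\delta_0+\mu_a)\text{-}\operatorname*{ess\,sup}_g|p_a(g)|_m .$$
In case (H1)(a), the baseline $p_a(0)$ is measured by $|\cdot|_\Sigma$ instead.

Call two profiles of rules *equivalent* if they have the same baselines and, $\nu$-a.e., the same functions $p_a(\gamma_a)\cdot\eta$.

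**Proposition 4.2.** *Assume (H1) and $\bar\theta\chi<1$. Each one-shock game $x$ has an equilibrium $P(x)$, unique up to equivalence, and $P$ maps predictable data to strategies. If (H2) also holds, then on $\mathbb X_I$,*
$$\|P(x)-P(\tilde x)\|\le C\big(|z-\tilde z|+(1+|\tilde z|)|v-\tilde v|+\|w-\tilde w\|_{L^\infty(\nu)}\big).\tag{4.1}$$

*Proof.* Fix $a$, omit it from $\lambda,v,z,w$, and put
$$\ell=\log\frac wv,\qquad r=\sum_b\theta_{ab}p_b(\gamma_b),\qquad r_0=\sum_b\theta_{ab}p_b(0)+\frac1\lambda\Sigma^{-1}\Big(\kappa+\frac{\sigma z}v\Big).$$
Minimizing $H_a$ amounts to minimizing over $y\in\mathcal C_a$, separately for each signal,
$$\int e^{\ell-\lambda(y-r)\cdot\eta}K_a(g,de)\quad(g\ne0),\qquad\frac{\lambda^2}2|y-r_0|_\Sigma^2+\int_{\{\gamma_a=0\}}e^{\ell-\lambda(y-r)\cdot\eta}d\nu\quad(g=0).$$
Let $\Phi_a(p,x)(g)$ be the minimizer of least norm. It is jointly measurable, being the limit of the unique minimizers of the regularized problems.

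In case (a), the baseline is the $\Sigma$-orthogonal projection of $r_0$ on $\mathcal C_a$, which is $1$-Lipschitz in $r_0$. In all other cases, the objective is $\sum_\beta\phi_\beta(\beta\cdot y)$ plus a constant, where
$$\phi_\beta(s)=\mathbf 1_{\{g=0\}}\frac{\lambda^2s_\beta}2(s-\beta\cdot r_0)^2+\int_{E_\beta}e^{\ell-\lambda\zeta(s-\beta\cdot r)}d\rho$$
and $\rho$ is a multiple of $K_a(g,\cdot)$.

Compare $(p,x)$ with $(\tilde p,\tilde x)$. By the mean value theorem, the derivatives of the integral terms at $s$ and $\tilde s$ differ by
$$\lambda\int_{E_\beta}\omega\,\Big[\lambda\zeta^2\big(s-\tilde s-\beta\cdot(r-\tilde r)\big)-\zeta(\ell-\tilde\ell)\Big]d\rho,$$
where the function $\omega$ lies between two positive constants. Also $|\beta\cdot(r-\tilde r)|\le m_\beta\bar\theta\|p-\tilde p\|$. By (H2), the hypothesis of Lemma 4.1 holds with
$$R_\beta=m_\beta\big(\bar\theta\|p-\tilde p\|+C\epsilon\big),\qquad\epsilon=\max_a\Big(\Big|\frac{z_a}{v_a}-\frac{\tilde z_a}{\tilde v_a}\Big|+\|\ell_a-\tilde\ell_a\|_\infty\Big).$$
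When $x=\tilde x$, it holds with $\epsilon=0$ without (H2). Consequently,
$$\|\Phi(p,x)-\Phi(\tilde p,\tilde x)\|\le\bar\theta\bar\chi\,\|p-\tilde p\|+C\epsilon .$$

Thus $\Phi(\cdot,x)$ is a contraction. Its fixed point $P(x)$ is an equilibrium and satisfies (4.1). The coordinatewise upper limit of the Picard iterates is a jointly measurable version of it.

Finally, let $p$ be any equilibrium. By strict convexity, $p$ is equivalent to $\Phi(p,x)$. Since $\Phi$ depends only on the equivalence class of $p$, the profile $\Phi(p,x)$ is a fixed point and equals $P(x)$. ∎

### 4.2 Existence and uniqueness for the BSDE system

With $q^0_a$ and $q_a$ computed from the profile $P\big((1,\lambda_bz_b,e^{\lambda_bu_b})_b\big)$, define
$$f_a(z,u)=\frac{\lambda_a}2|z_a-\sigma^\top q_a^0|^2-\kappa\cdot q^0_a+\int_E\Big(\frac{e^{\lambda_a(u_a-q_a\cdot\eta)}-1}{\lambda_a}-u_a\Big)d\nu .$$
The multi-agent counterpart of the BSDE in [8] is
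$$Y^a_t=F_a+\int_t^Tf_a(\hat Z_s,\hat U_s)\,ds-\int_t^T\hat Z^a_s\cdot dW_s-\int_t^T\!\!\int_E\hat U^a_s\,d\widetilde N,\qquad a\le n.\tag{4.2}$$

**Theorem 4.3.** *Assume (H1), (H2) and $\bar\theta\,\chi(\mathcal D)<1$, and let the claims be regular. Then (4.2) has a unique solution with $Y$ bounded and $\hat Z,\hat U$ square integrable. The profile*
$$\pi_t=P\big((1,\lambda_b\hat Z^b_t,e^{\lambda_b\hat U^b_t})_b\big)$$
*is a Nash equilibrium with $J_a(\pi)=e^{\lambda_aY^a_0}$. Every Nash equilibrium has the same gains processes.*

*Without (H2), and for arbitrary bounded claims, there is an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

*Proof.* The last assertion follows from Proposition 4.2 and Theorem 3.3.

Profiles that are equivalent almost everywhere have the same gains and the same data $x^\pi$. By Lemma 3.2 and Proposition 4.2, the Nash equilibria are therefore, up to equivalence, the solutions of
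$$\pi=P(x^\pi).\tag{4.3}$$
The substitution $V^a=e^{\lambda_aY^a}$ and Lemma 3.1 identify these with the bounded solutions of (4.2). It remains to show that (4.3) has exactly one solution.

**Step 1: a conditional contraction.** On an interval $[s,t]$, put
$$\|f\|_*^2=\sup_{r\in[s,t]}\Big\|\mathbb E_r\int_r^t|f_u|^2du\Big\|_\infty,$$
using the norm of Section 4.1 for profiles. The profiles form a complete metric space for $\|\cdot\|_*$.

Take profiles $\pi,\tilde\pi$ with admissible terminal values $\xi,\tilde\xi$, and denote differences by $\delta$. Set
$$\Lambda=\|1+|\tilde Z|\|_*,\qquad G^a=H_a(\pi;\tilde x)-H_a(\tilde\pi;\tilde x).$$
Then $|G|\le C(1+|\tilde Z|)\|\delta\pi\|$. So $\mathbb E_r\int_r^t|G|\le\bar G:=C\Lambda\|\delta\pi\|_*$ for all $r$, and Fubini's theorem gives $\mathbb E_r(\int_r^t|G|)^2\le2\bar G^2$. By linearity of (3.3),
$$\delta V^a_r=\mathbb E_r\Big[\Gamma^a_{r,t}\,\delta\xi_a+\int_r^t\Gamma^a_{r,u}G^a_u\,du\Big].$$
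Hence (3.2) gives $\|\delta V\|_\infty\le C(\|\delta\xi\|_\infty+\bar G)$.

The components $w$ of the data are post-jump values of $V$, so $|\delta w|\le\|\delta V\|_\infty$ a.e. Itô's formula for $|\delta V|^2$ and (3.1) then give $\|\delta Z\|_*\le C(\|\delta V\|_\infty+\bar G)$. If $\Lambda\le1$, (4.1) yields
$$\|\delta V\|_\infty+\|P(x^\pi)-P(x^{\tilde\pi})\|_*\le C_1\big(\|\delta\xi\|_\infty+\Lambda\|\delta\pi\|_*\big),\tag{4.4}$$
where $C_1\ge1$ does not depend on the interval.

Put $\Lambda_0=1/(2C_1)$. If every profile on $[s,t]$ has $\Lambda\le\Lambda_0$, then (4.3) has a unique solution there. The solutions for two terminal values with this property satisfy $\|\delta V\|_\infty\le C_1\|\delta\xi\|_\infty$.

**Step 2: an interval whose length does not depend on the modulus.** Let $\xi$ be admissible at $t$ and regular with modulus $\varpi$. Put $M_r=\mathbb E_r\xi$.

For $r\le r'\le r+l$, let $\xi'$ be obtained by resampling $N$ and the increments of $W$ on $(r,r']$. Then $M_{r'}-M_r=\mathbb E[\xi-\xi'\mid\mathcal F_{r'}]$. The two copies of $N$ are both empty on $(r,r']$ with probability at least $1-2\nu(E)l$. Therefore
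$$\mathbb E_r|M_{r'}-M_r|^2\le\epsilon_\varpi(l):=Cl+C\,\mathbb E\,\varpi\Big(\sqrt2\sup_{u\le l}|W_u|\Big)^2\xrightarrow[l\to0]{}0 .$$

By both estimates in (3.4), every profile on $[t-h,t]$ satisfies, on every subinterval of length $l\le h$,
$$\|1+|Z|\|_*^2\le C_2\big(h+\epsilon_\varpi(l)\big).$$
Choose $h$ with $T/h\in\mathbb N$ and $C_2h\le\Lambda_0^2/2$. This choice depends on neither $t$ nor $\varpi$. Then choose $l=h/j$ with $C_2\epsilon_\varpi(l)\le\Lambda_0^2/2$.

Applying Step 1 backwards on the $j$ subintervals gives a unique solution of (4.3) on $[t-h,t]$. For two admissible terminal values with modulus $\varpi$,
$$\|V_{t-h}-\tilde V_{t-h}\|_\infty\le C_1^{\,j}\|\xi-\tilde\xi\|_\infty .\tag{4.5}$$

**Step 3: regularity propagates.** Put $s=t-h$. Write $\omega=(\omega^-,\omega^+)$ for the path up to $s$ and its independent increments after $s$, and choose Borel versions of all processes.

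For almost every $\omega^-$, the section $\xi(\omega^-,\cdot)$ is admissible and has modulus $\varpi$. Moreover, the sections of $\pi,V,Z,U$ solve (3.3) and (4.3) on the space of $\omega^+$, with initial value $V_s(\omega^-)$. Indeed, stochastic integrals commute with almost every section. This is clear for simple integrands and extends by the isometry and Fubini's theorem.

Take two such pasts with the same Poisson path and with Brownian paths at distance at most $\epsilon$. Their sections of $\xi$ differ by at most $\varpi(\epsilon)$ almost surely. Applying (4.5) on the space of $\omega^+$ shows that $V_s$ is regular, with modulus $C_1^{\,j}\varpi$. It is admissible by Lemma 3.1.

We can thus repeat Step 2 with the same $h$. After $T/h$ repetitions we reach time $0$. ∎

## 5. Failure above the threshold

In this section there are two investors, and $\bar a$ denotes the rival of $a$. We take
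$$\lambda_1=\lambda_2=1,\qquad\theta_{12}=\theta_{21}=\theta,\qquad\mathcal C_1=\mathcal C_2=[-1,1]^d .$$
The parameters $T$, $\kappa$ and $\sigma$ are arbitrary.

### 5.1 Two lemmas

Give each vertex of the infinite rooted ternary tree an independent label, uniform on $\{-1,1\}\times[-1,1]$. Let $Q$ be the law of the labelled tree $\tau$, and let $\langle\cdot\rangle$ denote expectation under $Q$. Write $(\mathsf s,\mathsf u)$ for the label of the root and $\tau^1,\tau^2,\tau^3$ for its subtrees. The subtrees have law $Q$ and are independent of each other and of the root label.

**Lemma 5.1.** *For all bounded Borel functions $f_1,f_2$,*
$$\max_a\Big\langle\Big|f_a(\tau)-\mathsf s\operatorname{sgn}\Big(\mathsf u+\sum_{i=1}^3f_{\bar a}(\tau^i)\Big)\Big|\Big\rangle\ge\frac1{64}.$$

*Proof.* Call the left side $\epsilon$, and put $y_a=\mathsf s\operatorname{sgn}(\mathsf u+\sum_if_{\bar a}(\tau^i))$. Then $y_a=\pm1$ almost surely and $\langle y_a\rangle=0$.

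Since $\mathsf u$ has density $1/2$, replacing $f_{\bar a}$ by $y_{\bar a}$ changes the sign with probability at most $3\epsilon/2$. Outside this event,
$$y_a(\tau)=\mathsf s\,\operatorname{maj}\big(y_{\bar a}(\tau^1),y_{\bar a}(\tau^2),y_{\bar a}(\tau^3)\big),\qquad\operatorname{maj}(b_1,b_2,b_3)=\tfrac12(b_1+b_2+b_3-b_1b_2b_3).$$

Obtain $\tau_t$ by keeping each label with probability $t$ and resampling it otherwise. Put $r_a(t)=\mathbb E[y_a(\tau)y_a(\tau_t)]$. Approximating $y_a$ by functions of finitely many labels shows that $r_a$ is continuous. Also $r_a(0)=0$ and $r_a(1)=1$. So there are $t$ and $a$ with $r_a(t)=1/2\ge r_{\bar a}(t)$.

By independence and $\langle y_{\bar a}\rangle=0$, the signed majorities at $\tau$ and $\tau_t$ have correlation
$$\tfrac t4\big(3r_{\bar a}(t)+r_{\bar a}(t)^3\big)\le\tfrac{13}{32}.$$
Hence $1/2\le13/32+6\epsilon$. ∎

The next lemma turns the inequality $\theta\chi>1$ into amplification with either sign. Given an index $i$, let $\mathcal Y_0=\{0,\mathbf e_i\}$. Let $\mathcal Y_{k+1}$ be the set of solutions $y$ of
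$$\beta\cdot y=\theta\,\beta\cdot y^\beta\qquad(\beta\in B),\tag{5.1}$$
where $B\subset\mathcal D$ is any basis and each $y^\beta$ is any element of $\mathcal Y_k$. These sets are finite and contain $0$.

**Lemma 5.2.** *Let $1/\chi(\mathcal D)<\theta<1$. There is an index $i$ such that, for every $L$, some set $\mathbf e_i\cdot\mathcal Y_k$ contains both a number above $L$ and a number below $-L$.*

*Proof.* The sequence $\theta^k\Psi^k(\mathbf 1)$ is unbounded. Otherwise, for every $b>1/\theta$, the series $m=\sum_kb^{-k}\Psi^k(\mathbf 1)$ would converge and satisfy $\Psi(m)\le bm$. This would give $\chi\le1/\theta$.

For $\alpha\ne\beta$, some coefficient $c_B(\alpha,\beta)$ is nonzero exactly when $\alpha$ and $\beta$ lie in a common minimal dependent subset of $\mathcal D$. Together with equality, this is an equivalence relation (Whitney [24]). The map $\Psi$ acts on each class separately, so the sequence is unbounded on some class $\mathcal D_0$.

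Expanding a member of $\mathcal D_0$ in the standard basis shows that $\mathcal D_0$ contains some $\mathbf e_i$. The class is not a singleton, since $\theta<1$. As no two directions are parallel, there is a minimal relation with at least three terms,
$$c_1\mathbf e_i+c_2\alpha+c_3\beta+\dots=0 .$$

Write $S_k(\alpha')=\alpha'\cdot\mathcal Y_k$. By (5.1), for every basis $B$,
$$S_{k+1}(\alpha')\supset\theta\sum_{\beta'\in B}c_B(\alpha',\beta')\,S_k(\beta').\tag{5.2}$$
Removing any one vector from the relation leaves an independent set, which extends to a basis. So $S_1(\alpha)$ contains $-\theta c_1/c_2$, and $S_1(\beta)$ contains $-\theta c_1/c_3$. It follows that $S_2(\alpha)$ contains both $-\theta^2c_1/c_2$ and $+\theta^2c_1/c_2$.

Put $g_k=\min(\max S_k,-\min S_k)$. By (5.2), $g_3>0$ on $\mathcal D_0$ and $g_{k+1}\ge\theta\Psi(g_k)$. Hence $g_k$ is unbounded on $\mathcal D_0$. Finally, $g_{k+1}(\mathbf e_i)\ge c\max_{\mathcal D_0}g_k$. ∎

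### 5.2 Sharpness of the threshold

**Theorem 5.3.** *Let $\mathcal D$ be any system of directions and let $1/\chi(\mathcal D)<\theta<1$. There are two games, each satisfying (H1) and (H2) and having regular claims, with the following properties.*

*(i) The first has no $\varepsilon$-equilibrium for some $\varepsilon>0$.*

*(ii) The second has finitely many marks and two Nash equilibria with different gains.*

*Proof.* Relabel the assets so that $i=1$ in Lemma 5.2. Fix $\zeta_0>0$ with $\zeta_0|\beta|<1$ for all $\beta\in\mathcal D$.

**Step 1: gates.** A *gate* consists of a basis $B\subset\mathcal D$ and, for each $\beta\in B$, an offset $o_\beta$ and two sources. When the sources hold positions $y^{\beta,+}$ and $y^{\beta,-}$, the *response* of the gate is the minimizer over $[-1,1]^d$ of
$$\sum_{\beta\in B}\ \sum_\pm\exp\big(\mp\zeta_0(\beta\cdot y-\theta\beta\cdot y^{\beta,\pm}-o_\beta)\big).\tag{5.3}$$
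This function is smooth and strongly convex on the box, so the response is Lipschitz in the source positions. The response solves
$$\beta\cdot y=\tfrac\theta2\,\beta\cdot(y^{\beta,+}+y^{\beta,-})+o_\beta\qquad(\beta\in B)$$
whenever that solution lies in the box. For the standard basis, the response is always this solution clipped coordinatewise to $[-1,1]$.

The *constant gate* has the standard basis, offsets $2$, and itself as its only source. It always responds $(1,\dots,1)$. By reading from it and adjusting an offset, we may set any source to $0$.

**Step 2: a circuit.** We build a finite layered circuit whose offsets and sources may depend on $(\mathsf s,\mathsf u)$. Its inputs $x_1,x_2,x_3$ are the first coordinates of three positions. Let $0<\varrho<\theta^2$, and write $[\cdot]_b$ for clipping to $[-b,b]$.

The first two layers average the inputs and produce
$$\tfrac{\theta^2}4(x_1+x_2+x_3+\varrho\mathsf u)\,\mathbf e_1 .$$
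Next come two amplifiers of equal depth, built from gates realizing (5.1). By Lemma 5.2, they multiply the first coordinate by constants $L_+>800\,\theta^{-5}$ and $L_-<-800\,\theta^{-5}$. Take $\varrho$ so small that no constraint binds in these layers when all $|x_i|\le\varrho$.

Let $y$ be the first coordinate produced by the amplifier with sign $\mathsf s$. Three further gates, with the standard basis and with all other coordinates set to $0$, compute
$$y'=\big[\theta y+1-\varrho/\theta^2\big]_1,\qquad y''=\big[\theta(y'-1)-1+2\varrho/\theta\big]_1,\qquad y'''=\theta(y''+1)-\varrho .$$
Direct substitution gives $y'''=[\theta^3y]_\varrho$. We call the last gate the *output*.

The output thus lies in $[-\varrho,\varrho]$ for all inputs. For inputs $x_i=\varrho f_i$ with $|f_i|\le1$, it equals
$$\varrho\,\big[L'_{\mathsf s}\,(f_1+f_2+f_3+\mathsf u)\big]_1,\qquad L'_+>200,\quad L'_-<-200 .\tag{5.4}$$

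**Step 3: the market.** The marks are $e=(a,j,\tau,\beta,\pm)$, where $a$ is an investor, $j$ is a gate and $\beta$ belongs to the basis of $j$. Each choice of the discrete components has intensity $Q(d\tau)$, and $\eta(e)=\pm\zeta_0\beta$.

At this mark, investor $a$ receives the signal $(j,\tau)$. Her rival receives $(j',\tau)$ if the source $(\beta,\pm)$ of $j$ is the gate $j'$. The rival receives $(\text{output},\tau^i)$ if that source is the $i$-th input. We encode the signals as nonzero real numbers by a Borel isomorphism. Then (H1)(a) and (H2) hold.

Consider the one-shock game $x$ with $v_a=1$, $z_a=0$ and, at the mark above,
$$w_a(e)=\exp(\pm\zeta_0o_\beta),\qquad w_{\bar a}(e)=\iota .$$
The part of $H_a$ that depends on positions at nonzero signals is the sum over the gates of the $Q$-mean of (5.3), plus $O(\iota)$. Here the source positions are those of the rival, and the constants in $O(\cdot)$ do not depend on $\iota$.

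**Step 4: proof of (i).** Suppose that $\Delta(p;x)\le\iota$. By strong convexity, each function $p_a(j,\cdot)$ is within $O(\sqrt\iota)$ in $L^1(Q)$ of the response of gate $j$ to the rival's positions. Compose these estimates through the finitely many Lipschitz layers.

Let $\hat f_a(\tau)$ be the first coordinate of $p_a(\text{output},\tau)$. Up to $O(\sqrt\iota)$, it equals the output of the circuit on the inputs $\hat f_{a'}(\tau^i)$. Here $a'=a$ if the depth is even, and $a'=\bar a$ if it is odd. In particular, $\hat f_a$ is within $O(\sqrt\iota)$ of $\varrho f_a$, where $f_a=[\hat f_a/\varrho]_1$.

Put $S_a=\mathsf u+\sum_if_{a'}(\tau^i)$. Since $Q(|S_a|\le1/200)\le1/200$, formula (5.4) gives
$$\big\langle|f_a-\mathsf s\operatorname{sgn}S_a|\big\rangle\le\tfrac1{200}+O(\sqrt\iota).$$
For small $\iota$ this contradicts Lemma 5.1, applied to $(f_1,f_1)$ for even depth and to $(f_1,f_2)$ for odd depth. So $\inf_p\Delta(p;x)\ge\iota$, and Theorem 3.3 supplies the claims.

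**Step 5: proof of (ii).** Delete $\tau$ from the construction, set $\mathsf s=1$ and $\mathsf u=0$, and let all three inputs read the output gate. There are now finitely many marks.

By (5.4), the gate response map $\Phi^0$ has two fixed points $p^+$ and $p^-$, with outputs $\varrho$ and $-\varrho$. At $p^+$ the clipping in $y'$ is strict, and at $p^-$ the clipping in $y''$ is strict. Every cycle of the circuit passes through this clipped coordinate or through the constant gate. So near each fixed point we can rank the gates so that every response depends only on gates of lower rank.

Let $\Lambda\ge1$ be a Lipschitz constant of $\Phi^0$ for the maximum norm. For small $\delta$, the two compact convex sets
$$\big\{p:\ |p_a(j)-p^\pm_a(j)|\le\delta\,(2\Lambda)^{\operatorname{rank}j}\text{ for all }a,j\big\}$$
are disjoint. The map $\Phi^0$ sends each of them into the set with halved radii.

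The true best response is continuous and within $O(\sqrt\iota)$ of $\Phi^0$. For small $\iota$, Brouwer's theorem gives a fixed point in each set. The baseline positions form a separate game, which has an equilibrium by contraction since $\theta<1$. We obtain two non-equivalent equilibria of the one-shock game $x$.

Let $F_a=\log w_a(e)$, where $e$ is the mark of the first shock, and let $F_a=0$ if there is no shock. Play either equilibrium up to and including the first shock. Afterwards play an equilibrium of the game $(1,0,1)$, which exists by Corollary 3.4.

The resulting $V$ depends only on $N$, so $Z=0$. Up to the first shock, the data of investor $a$ are $(v_t,0,c_tw_a)$ for positive scalars $v_t,c_t$. After it, they are a positive multiple of $(1,0,1)$. Since all shocks are announced, these scalars do not affect best responses. By Lemma 3.2 both profiles are Nash equilibria, and their gains differ. ∎

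In both games, every signal is compatible with the jumps $\pm\zeta_0\beta$ for all $\beta$ in a basis. The failure is therefore not caused by a signal that reveals an arbitrage.

### 5.3 A market without claims

**Proposition 5.4.** *For every $\theta\in(0,1]$, there is a market with two assets in which the game with $F_1=F_2=0$ has no $\varepsilon$-equilibrium for some $\varepsilon>0$.*

*Proof.* Let $M$ be large and $\delta=e^{-\theta M}$. The marks are $(a,\tau,i)$, with $i=0,\dots,4$. At such a mark investor $a$ receives the signal $\tau$, encoded as above. The remaining data are as follows.

| $i$ | intensity | jump of asset $a$ | jump of asset $\bar a$ | signal of $\bar a$ |
|---|---|---|---|---|
| $1,2,3$ | $2e^{-(1+\theta)M}Q$ | $\delta\mathsf s$ | $M$ | $\tau^i$ |
| $0$ | $Q$ | $\delta\mathsf s(\mathsf u-3)$ | $0$ | none |
| $4$ | $M^2Q$ | $0$ | $-1/2$ | none |

Let $y_a(\tau)$ and $o_a(\tau)$ be the positions of investor $a$ in assets $a$ and $\bar a$. Put $f_a=2e^{-\theta M(1-y_a)}-1$. At $x=(1,0,1)$, the terms of $H_a$ involving $(y_a,o_a)$ are
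$$A_1=\sum_{i=1}^3\Big\langle e^{-M(1+o_a(\tau))}\big(1+f_{\bar a}(\tau^i)\big)\,e^{-\delta\mathsf s(y_a(\tau)-\theta o_{\bar a}(\tau^i))}\Big\rangle,$$
$$A_2=2\sum_{i=1}^3\Big\langle e^{-M(1+y_a(\tau^i))}\,e^{-\theta M(1-o_{\bar a}(\tau))}\,e^{-\delta\mathsf s(o_a(\tau^i)-\theta y_{\bar a}(\tau))}\Big\rangle,$$
$$A_3=\big\langle e^{-\delta\mathsf s(\mathsf u-3)(y_a-k)}\big\rangle,\qquad A_4=M^2\big\langle e^{(o_a-k')/2}\big\rangle .$$
The constants $k,k'\in[-1,1]$ come from the rival's baseline. All bounds below are uniform in large $M$.

Suppose that $\Delta(p;x)\le\delta^2$. Replacing $o_a$ by $-1$ lowers $A_4$ by at least $cM^2\langle1+o_a\rangle$. It changes $A_1+A_2$ by at most $CM\langle1+o_a\rangle$. Hence $\langle1+o_a\rangle=O(\delta^2/M^2)$ for both investors.

It follows that $A_2=O(\delta^2)$ for every choice of $y_a$. Expanding $A_1+A_3$ then gives, uniformly in $y_a$,
$$H_a=\text{const}-\delta\langle y_a\,\mathsf s\,S_a\rangle+O(\delta^2),\qquad S_a=\mathsf u+\sum_if_{\bar a}(\tau^i).$$
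Comparison with $\hat y_a=\mathsf s\operatorname{sgn}S_a$ yields $\langle|y_a-\hat y_a|\,|S_a|\rangle=O(\delta)$. As $Q(|S_a|\le\sqrt\delta)\le\sqrt\delta$, we get $\langle|y_a-\hat y_a|\rangle=O(\sqrt\delta)$.

The map $y_a\mapsto f_a$ is $2M$-Lipschitz. It sends $1$ to $1$ and $-1$ to $-1+2\delta^2$. Therefore $\langle|f_a-\hat y_a|\rangle=O(M\sqrt\delta)$, which contradicts Lemma 5.1 for large $M$. Theorem 3.3 completes the proof. ∎

## 6. Illustration

For the usual benchmark $\theta_{ab}=\theta_a/(n-1)$, $b\ne a$, with $\theta_a\ge0$, we have $\bar\theta=\max_a\theta_a$. The threshold then does not depend on the number of investors.

| Jump directions | $\chi$ | Threshold |
|---|---|---|
| One asset, or shocks that hit one asset at a time | $1$ | $1$ |
| The axes and one common direction moving $\ell\ge2$ assets | $\ell$ | $1/\ell$ |
| $\mathbf e_1,\mathbf e_2,(1,\delta),(\delta,1)$, with $0<\delta<1$ | at least $1/\delta$ | at most $\delta$ |

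In the first row there is only one basis, so $\Psi$ is the identity. The bound $\bar\theta<1$ is sharp here too. With $\theta=1$, $\kappa=0$, no shocks and no claims, any common position of two investors is an equilibrium.

In the second row there is a single minimal relation, with $\ell+1$ terms. After rescaling, its coefficients are $\pm1$, and (2.2) requires $\sum_{\beta\ne\alpha}m_\beta\le km_\alpha$ for the vectors involved. Summing over $\alpha$ gives $k\ge\ell$, and $m=\mathbf 1$ attains this value.

In the third row, the identity $\delta\mathbf e_2=(1,\delta)-\mathbf e_1$ gives $km_{\mathbf e_2}\ge m_{\mathbf e_1}/\delta$. The symmetric inequality also holds, so $k\ge1/\delta$.

The first row contains the idiosyncratic market of [8], provided that all shocks are announced or the Brownian motions are uncorrelated. For two assets with arbitrary correlation and unannounced idiosyncratic shocks, (H1)(b) holds after adding one direction, so $\bar\theta<1/2$ suffices.

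## Conclusion

The multi-agent problem posed in [8] has a sharp threshold, determined by the geometry of the jumps. Below $1/\chi$, the coupled quadratic BSDE system is globally well posed and gives the unique equilibrium. Above it, private signals can destroy uniqueness, and even the existence of approximate equilibria.

The following questions are not settled here:

1. the critical case $\bar\theta\chi=1$ when $\chi>1$;
2. the existence of exact equilibria, below the threshold, for bounded claims that are merely measurable;
3. the extension to an infinite Lévy measure.
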